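# A CONVERSE FEJÉR THEOREM AND STRONG CONVERGENCE OF VISCOSITY METHODS FOR STATIONARY SCHEMES WITH AVERAGED MAPPINGS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider iterative schemes with constant real coefficients, finite memory and finitely many evaluations per step. Suppose that, for all averaged mappings of a Hilbert space with a common fixed point, the points stored by such a scheme approach each other in norm and converge weakly to a common fixed point. If the scheme stores only one point, or is irreducible, we prove that it is strictly Fejér monotone up to a quadratically small correction. We deduce that its viscosity modification converges strongly whenever $\alpha_n\to0$ and $\sum\alpha_n=\infty$. No sign condition on the coefficients is assumed. For schemes with memory, irreducibility cannot be omitted. The result applies to common solutions of a cocoercive variational inequality and a fixed point problem for a strict pseudocontraction.

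## 1. Introduction and preliminaries

Many algorithms for variational inequalities and fixed point problems are obtained in two stages. One takes a weakly convergent iteration and then adds a viscosity term to force convergence in norm. The second stage is usually justified anew for each iteration. We ask whether its success already follows from the first.

Throughout, $H$ is a real Hilbert space, $C\subset H$ is nonempty, closed and convex, and $P_C$ is the metric projection. For $A:C\to H$ and $T:C\to C$ we use the following notions, the inequalities being required for all $x,y\in C$.

(a) $A$ is *$\kappa$-cocoercive*, $\kappa>0$, if $\langle Ax-Ay,x-y\rangle\ge\kappa\|Ax-Ay\|^2$.

(b) $A$ is *relaxed $(\mu,\nu)$-cocoercive*, $\mu,\nu>0$, if $\langle Ax-Ay,x-y\rangle\ge-\mu\|Ax-Ay\|^2+\nu\|x-y\|^2$.

(c) $T$ is a *$k$-strict pseudocontraction*, $0\le k<1$, if $I-T$ is $\frac{1-k}2$-cocoercive.

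(d) $T$ is *averaged* if $I-T$ is $\kappa$-cocoercive for some $\kappa>\frac12$.

We write $F(T)$ for the fixed point set of $T$, and $VI(C,A)$ for the set of $u\in C$ with $\langle Au,v-u\rangle\ge0$ for all $v\in C$.

Takahashi and Toyoda [19] gave a weakly convergent iteration for $F(T)\cap VI(C,A)$, with $T$ nonexpansive and $A$ cocoercive. Such iterations need not converge in norm [4, 8]. Iiduka and Takahashi [11] obtained strong convergence by adding an anchor, as in Halpern [9]. Qin, Kang, Su and Shang [16] used Moudafi's viscosity term [15] in the process

$$z_n=\omega_nx_n+(1-\omega_n)P_C(x_n-t_nAx_n),\qquad y_n=\delta_nSx_n+(1-\delta_n)z_n,$$
$$x_{n+1}=\alpha_nf(x_n)+\beta_nx_n+\gamma_ny_n .$$

There $f$ is a contraction, $A$ is relaxed cocoercive and Lipschitz, and $S=kI+(1-k)T$ is Zhou's transform [21] of a strict pseudocontraction.

Several general principles are known. Bauschke and Combettes [2] make Fejér monotone methods strongly convergent by additional projections. Maingé [13] treats viscosity methods for relaxed quasi-nonexpansive mappings. Boţ, Csetnek and Meier [5] treat Tikhonov terms for nonexpansive ones. All of these *assume* that the basic step does not increase the distance to any solution. A convergent scheme need not have this property (Remark 2.1). We show that a sufficient substitute is a *consequence* of weak convergence.

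A *scheme* for $m$ mappings consists of a surjection $\sigma:\{1,\dots,\ell\}\to\{1,\dots,m\}$ and real matrices $U,N,V,B$ of sizes $\ell\times r$, $\ell\times\ell$, $r\times r$, $r\times\ell$. We require that $N$ be strictly lower triangular, $U\mathbf1=\mathbf1$ and $V\mathbf1=\mathbf1$, where $\mathbf1$ is a column of ones. Given $T_1,\dots,T_m:H\to H$, the scheme updates a state $\xi_n=(\xi_n^1,\dots,\xi_n^r)\in H^r$ by

$$y_n=U\xi_n-Nw_n,\qquad \xi_{n+1}=V\xi_n-Bw_n, \tag{1.1}$$
$$w_n^i=y_n^i-T_{\sigma(i)}y_n^i\qquad(1\le i\le\ell). \tag{1.2}$$

We write $\xi_{n+1}=G\xi_n$. The Mann, Ishikawa, parallel, cyclic and inertial iterations with constant parameters all have this form. The scheme is *one-step* if $r=1$.

A scheme is *convergent* if the following holds for every $H$, all averaged $T_1,\dots,T_m:H\to H$ with $F=\bigcap_jF(T_j)\ne\emptyset$, and every initial state: for some $p\in F$,

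$$\xi_n^i\rightharpoonup p,\qquad \|\xi_n^i-\xi_n^j\|\to0\qquad(1\le i,j\le r).$$

The second requirement is void for one-step schemes.

A *call* is a pair $a=(n,i)\in\mathbb Z\times\{1,\dots,\ell\}$, and we put $y_a=y_n^i$, $w_a=w_n^i$. Two calls are *alike* if they use the same mapping. A *test input* is a finitely supported real family $v=(v_a)$. Its response $y(v)$ is given by (1.1) with $w=v$ and $\xi_n=0$ for all sufficiently negative $n$.

A partition of the calls is *admissible* if it is invariant under $n\mapsto n+1$ and its classes are finite sets of alike calls. It is *reducing* if, in addition, $y(v)$ is constant on each class whenever $v$ is. The scheme is *irreducible* if the only reducing partition is the one into singletons. This excludes duplicated evaluations. It holds automatically if each mapping is called once per step.

The form (1.1) is that of general linear methods, and the notion of irreducibility is adapted from Hundsdorfer and Spijker [10]. In [6, 10], algebraic conditions are derived from contractivity or from stability for nonautonomous problems. Kharitenko and Scherer [12] prove a converse theorem for input-output stability with slope-restricted nonlinearities. We also use three known techniques: prescribing an orbit and applying Kirszbraun's theorem [8, 10, 17], separating shift-invariant quadratic constraints [14], and embedding hyperbolic space by the kernel $1/\cosh d$ [7].

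The new step is Step 2 of the proof of Theorem 2.1. It turns a stationary orbit of mappings that may have no common fixed point into growing orbits of mappings that have one. Our results concern constant coefficients and averaged mappings. They do not cover variable parameters, or extragradient methods for merely monotone operators.

The first two lemmas below are known.

**Lemma 1.1** ([3]). *If $T:H\to H$ is nonexpansive, $x_n\rightharpoonup x$ and $x_n-Tx_n\to0$, then $Tx=x$.*

**Lemma 1.2** ([20]). *Let $u_n\ge0$ and $u_{n+1}\le(1-\gamma_n)u_n+\delta_n$, where $\gamma_n\in(0,1)$, $\sum\gamma_n=\infty$ and $\limsup\delta_n/\gamma_n\le0$. Then $u_n\to0$.*

Put

$$Q_\kappa(w,y)=\langle w,y\rangle-\kappa\|w\|^2=\frac{\|y\|^2-\|y-2\kappa w\|^2}{4\kappa}. \tag{1.3}$$

A *record* is a finite or infinite sequence in a Hilbert space satisfying the linear equations (1.1). It is a *$\kappa$-record* if $Q_\kappa(w_a-w_{a'},y_a-y_{a'})\ge0$ for all alike calls $a,a'$. Multiples and orthogonal sums of $\kappa$-records are $\kappa$-records.

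**Lemma 1.3.** *Suppose that a $\kappa$-record and a point $p$ satisfy $Q_\kappa(w_a,y_a-p)\ge0$ for all calls $a$. Then (1.2) holds for some mappings $T_j$ such that $I-T_j$ is $\kappa$-cocoercive and $T_jp=p$.*

*Proof.* By (1.3), the assignment $p\mapsto p$, $y_a\mapsto y_a-2\kappa w_a$, over the calls to the $j$th mapping, is well defined and nonexpansive. Kirszbraun's theorem [3] extends it to a nonexpansive mapping $S_j$ of the whole space. Take $T_j=I-(I-S_j)/(2\kappa)$. □

**Lemma 1.4.** *There is a mapping $\varphi$ of $(0,\infty)\times H$ into the unit sphere of a Hilbert space such that*

$$\langle\varphi(s,y),\varphi(t,z)\rangle=K:=\frac{2\sqrt{st}}D,\qquad D=s+t+\|y-z\|^2 .$$

*It is smooth on finite-dimensional affine subspaces and has the following properties.*

(a) *In unit directions, $\|\partial_s^j\partial_y^k\varphi\|\le c_{jk}s^{-j-k/2}$, with absolute constants $c_{jk}$.*

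(b) *The vectors*

$$\chi[u,v]=\partial_y^2\varphi[u,v]-\langle u,v\rangle\Big(2\partial_s\varphi-\frac{\varphi}s\Big),\qquad \chi[u]=\partial_s\partial_y\varphi[u]+\frac{\partial_y\varphi[u]}{2s},$$

*evaluated at $(s,y)$, satisfy*

$$|\langle\chi[u,v],\varphi(t,z)\rangle|\le\frac{4K(1-K)}s\|u\|\|v\|,\qquad|\langle\chi[u],\varphi(t,z)\rangle|\le\frac{2K(1-K)}{s^{3/2}}\|u\| .$$

(c) *$(\partial_s+\partial_t)K\ge\frac12\big(\frac1s+\frac1t\big)K(1-K)$ and $1-K\ge\|y-z\|^2/D$.*

*Proof.* We have $K=2\sqrt{st}\int_0^\infty e^{-\lambda s}e^{-\lambda t}e^{-\lambda\|y-z\|^2}d\lambda$. Gaussian kernels are positive definite [18], so $\varphi$ exists. It is smooth because $K$ is, and the squared norms of its derivatives are derivatives of $K$ on the diagonal. Since $K$ is invariant under $(s,y)\mapsto(\lambda^2s,\lambda y+y_0)$, we obtain (a).

Put $\Delta=y-z$. Differentiation shows that the two inner products in (b) equal

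$$\frac{8K\langle u,\Delta\rangle\langle v,\Delta\rangle}{D^2}\qquad\text{and}\qquad-\frac{2K\langle u,\Delta\rangle(D-2s)}{sD^2}.$$

So (b) follows from $(D-2s)^2+4s\|\Delta\|^2=D^2(1-K^2)$. Finally,

$$(\partial_s+\partial_t)K=\frac12\Big(\frac1s+\frac1t\Big)K\Big(1-\frac{4st}{(s+t)D}\Big),$$

and both parts of (c) follow from $s+t\ge2\sqrt{st}$. □

For a test input $v$, put $Q^v(a,a')=Q_1(v_a-v_{a'},\,y(v)_a-y(v)_{a'})$. For $a=(n,i)$, write $a+k=(n+k,i)$.

**Lemma 1.5.** *Let $\mathcal P_0$ be an admissible partition. There are a reducing refinement $\mathcal P$ and a finite family $\mathcal V$ of test inputs, each constant on the classes of $\mathcal P$, such that*

$$\sum_{v\in\mathcal V}\sum_{k\in\mathbb Z}Q^v(a+k,a'+k)\ge1$$

*whenever $a,a'$ lie in one class of $\mathcal P_0$ but in different classes of $\mathcal P$.*

*Proof.* A class contains at most one call with a given index $i$, since otherwise it would be infinite. Up to shifts there are therefore at most $\ell$ classes, and finitely many pairs within classes. We use downward induction on the number of classes up to shifts.

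If $\mathcal P_0$ is reducing, take $\mathcal P=\mathcal P_0$ and $\mathcal V=\emptyset$. Otherwise choose a test input $u$, constant on classes, whose response is not constant on some class $Z$. Put $v=u+\varepsilon y(u)1_Z$. Then $Q^v$ vanishes on pairs within any class other than $Z$. For $a,a'\in Z$ it equals $\varepsilon\Delta(\Delta+O(\varepsilon))$, where $\Delta=y(u)_a-y(u)_{a'}$. For small $\varepsilon>0$ this is positive unless $\Delta=0$.

Split $Z$ into the level sets of $y(u)$, and split its translates in the same way. This gives an admissible partition $\mathcal P_1$ on whose classes $v$ is constant. The sum of $Q^v$ over all shifts is positive for the pairs just separated, and zero for pairs within a class of $\mathcal P_1$. Apply the induction hypothesis to $\mathcal P_1$, and add a large multiple of $v$ to the resulting family. □

## 2. Main results

**Theorem 2.1.** *Let a convergent scheme be one-step or irreducible. Let $T_1,\dots,T_m:H\to H$ have a nonempty common fixed point set $F$, and let each $I-T_j$ be $\kappa$-cocoercive, where $\kappa>\frac12$.*

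(i) *There are a row vector $\pi$ with $\pi\mathbf1=1$, constants $c_1,c_2>0$ and a function $\Psi:H^r\to\mathbb R$ with the following property. Put*

$$E(\xi)=\|\xi-\mathbf1\pi\xi\|^2+\|w\|^2,\qquad\Phi_p(\xi)=\|\pi\xi-p\|^2+\Psi(\xi),$$

*where $w$ consists of the residuals (1.2) computed from $\xi$. Then, for all $\xi\in H^r$ and $p\in F$,*

$$|\Psi(\xi)|\le c_2E(\xi),\qquad\Phi_p(\xi)\ge c_1\|\xi-\mathbf1p\|^2,\qquad\Phi_p(G\xi)\le\Phi_p(\xi)-c_1E(\xi).$$

*The vector $\pi$ and the constants depend only on the scheme and $\kappa$.*

(ii) *Let $f:H\to H$ be a contraction with coefficient $\alpha\in(0,1)$. Let $\{\alpha_n\}\subset(0,1)$ satisfy $\alpha_n\to0$ and $\sum\alpha_n=\infty$. For any $\xi_1\in H^r$, define*

$$\xi_{n+1}=\alpha_n\mathbf1f(\xi_n^1)+(1-\alpha_n)G\xi_n,\qquad n\ge1. \tag{2.1}$$

*Then every component of $\xi_n$ converges strongly to the unique point $\bar x$ with $\bar x=P_Ff(\bar x)$.*

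*Proof.* In the one-step case we first merge any two alike calls of a step whose rows of $N$ coincide, until no such pair remains. This leaves $G$ unchanged and changes $E$ by a bounded factor. Steps 1–3 concern the scheme alone, and in them $\kappa$ is a free parameter.

**Step 1. The weights of the scheme.** Convergence for $T_j=I$ shows that $V^n\to\mathbf1\pi$, where $\pi\mathbf1=1$ and $\pi V=\pi$. Put

$$b=\pi B,\qquad\beta=\sum_ib_i,\qquad V_0=V-\mathbf1\pi,\qquad B_0=B-\mathbf1b .$$

We call the $b_i$ the *weights*. The powers of $V_0$ decay geometrically. For a record, put $x_n=\pi\xi_n$, $\eta_n=\xi_n-\mathbf1x_n$ and $d_n=y_n-\mathbf1x_n$. Then

$$x_{n+1}=x_n-bw_n,\qquad\eta_{n+1}=V_0\eta_n-B_0w_n,\qquad d_n=U\eta_n-Nw_n. \tag{2.2}$$

Define $q_\kappa(\eta_n,w_n)=\|bw_n\|^2+2\sum_ib_iQ_\kappa(w_n^i,d_n^i)$. Expanding the square gives, for every $p$,

$$\|x_{n+1}-p\|^2=\|x_n-p\|^2+q_\kappa(\eta_n,w_n)-2\sum_ib_iQ_\kappa(w_n^i,y_n^i-p). \tag{2.3}$$

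We claim that $\beta>0$. Take $H=\mathbb C$ and $T_j=(1-\lambda)I$ with $|1-\lambda|<1$. The iteration matrix is $V-\lambda B(I+\lambda N)^{-1}U$. Since $1$ is a simple eigenvalue of $V$, this matrix has an analytic eigenvalue $\zeta(\lambda)=1-\beta\lambda+O(\lambda^2)$ near $\lambda=0$. Convergence forces $|\zeta(\lambda)|<1$, so $\zeta$ is not constant. If $\zeta(\lambda)=1-\beta'\lambda^k+\cdots$ with $\beta'\ne0$, then $\operatorname{Re}(\beta'\lambda^k)\ge0$ whenever $\operatorname{Re}\lambda>0$. Hence $k=1$ and $\beta=\beta'>0$.

Call a record on $n\ge0$ *stationary* if the inner products between the components of $(\eta_n,w_n)$ and those of $(\eta_{n'},w_{n'})$ depend only on $n-n'$. One example is the real *translation record*

$$w_a=-1/\beta,\qquad x_n=n,\qquad\eta_n=\eta^*:=(I-V_0)^{-1}B_0\mathbf1/\beta .$$

It is a $\kappa$-record for every $\kappa$, and its points $y_a$ have the form $\tau_a=n+\tau^i$ for $a=(n,i)$. Let the classes of $\mathcal P_0$ be the sets of alike calls with a common value of $\tau_a$. Fix $\mathcal P$ and $\mathcal V$ as in Lemma 1.5.

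**Step 2. The main inequality.** *Let $\frac12<\kappa<\kappa_0$, and let $q$ be the constant value of $q_\kappa$ on a stationary $\kappa_0$-record. Let $\rho_i\ge0$ be such that $(n,i)\mapsto\rho_i$ is constant on the classes of $\mathcal P$. Then*

$$q\le2\sum_ib_i\rho_i. \tag{2.4}$$

Suppose not. Add a small constant to all the $\rho_i$, and replace the record by its orthogonal sum with a small multiple of the translation record. We then have

$$\rho_i>0,\qquad\gamma:=\frac q2-\sum_ib_i\rho_i>0,\qquad\|y_a-y_{a'}\|\ge\varepsilon|\tau_a-\tau_{a'}|$$

for some $\varepsilon>0$. By stationarity, $\|y_a-y_{a'}\|$ takes finitely many values when $|\tau_a-\tau_{a'}|\le1$. So there is $c>0$ such that

$$\|y_a-y_{a'}\|\ge c(1+|\tau_a-\tau_{a'}|)\quad\text{whenever }y_a\ne y_{a'}. \tag{2.5}$$

Fix $\kappa'\in(\frac12,\min\{\kappa,1\})$. We shall choose a large $\Lambda\ge\max\{1,\gamma,2|q|\}$, then any integer $M\ge2$, and finally a large integer $n_0$. We construct a growing $\kappa'$-record on $n_0\le n\le Mn_0$.

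In this step, the constants in $O(\cdot)$ are **independent of $\Lambda$, $M$ and $n_0$**, and estimates are asserted for $n_0$ sufficiently large in terms of $\Lambda$ and $M$. The symbol $o(\cdot)$ refers to $n_0\to\infty$ with $\Lambda$ and $M$ fixed, uniformly in the calls.

*Lifting the record.* Put $h=(\Lambda+q)/\beta$ and $R(s)=(s/(\Lambda n_0))^{\gamma/\Lambda}$. Define

$$z_n=-\Lambda bw_n+\sum_ib_i\big[(\Lambda\tau^i+2\kappa h)w_n^i-hd_n^i\big],\qquad e_1=0,\quad e_{n+1}=e_n+\frac{z_n}{2\Lambda n}.$$

Then $z_n=O(\Lambda)$ and $e_{n+1}-e_n=O(1/n)$. With $\varphi$ from Lemma 1.4,$$s_n=\Lambda n,\qquad R_n=R(s_n),\qquad\psi_n=\varphi(s_n,x_n+e_n).$$

For a call $a$, put

$$j(a)=\lfloor\tau_a\rfloor,\qquad s_a=\Lambda\tau_a,\qquad R_a=R(s_a),\qquad\tilde y_a=y_a+e_{j(a)},$$
$$\psi_a=\varphi(s_a,\tilde y_a),\qquad\psi_a'=\varphi(s_a+2\kappa h,\ \tilde y_a-2\kappa w_a),$$
$$Y_a^0=R_a\psi_a,\qquad W_a^0=\frac{R_a}{2\kappa}(\psi_a-\psi_a').$$

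We shall add the radial term $\rho_iY_a^0/s_a$ to $W_a^0$. The resulting defect in the first equation of (2.2) is

$$\delta_n=R_{n+1}\psi_{n+1}-R_n\psi_n+\sum_ib_i\Big(W^0_{(n,i)}+\frac{\rho_i}{s_{(n,i)}}Y^0_{(n,i)}\Big).$$

Expand at $(s,y)=(s_n,x_n+e_n)$. The increments are $O(\Lambda)$ in $s$ and $O(1)$ in $y$. Moreover,

$$R_{n+1}/R_n=1+\gamma/s+O(s^{-3/2}),\qquad R_{(n,i)}/R_n=1+O(1/s),\qquad\Lambda^2/s^2\le s^{-3/2}.$$

Taylor's formula and Lemma 1.4(a) give

$$\begin{aligned}\frac{\delta_n}{R_n}={}&\partial_y\varphi[e_{n+1}-e_n]+\partial_s\partial_y\varphi[z_n]+(\Lambda-\beta h)\partial_s\varphi+\frac{\gamma+\sum_ib_i\rho_i}s\varphi\\&+\frac12\partial_y^2\varphi[bw_n,bw_n]+\sum_ib_i\partial_y^2\varphi[d_n^i-\kappa w_n^i,w_n^i]+O(s^{-3/2}).\end{aligned}$$

By the choices of $e_n$, $h$ and $\gamma$, this reads

$$\delta_n=R_n\big(\chi_n+O(s_n^{-3/2})\big),\qquad\chi_n=\chi[z_n]+\tfrac12\chi[bw_n,bw_n]+\sum_ib_i\chi[d_n^i-\kappa w_n^i,w_n^i]. \tag{2.6}$$

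Lemma 1.4 yields $\chi_n=O(1/s_n)$. It also yields, for every value $\psi$ of $\varphi$,

$$|\langle\chi_n,\psi\rangle|\le O(1/s_n)\,\langle\psi_n,\psi\rangle\,\|\psi_n-\psi\|^2. \tag{2.7}$$

*Making the record exact.* For $a=(n,i)$ put $\omega_a=R_a/s_a$ and

$$W_a=W_a^0+W_a^1,\qquad W_a^1=\frac{\rho_i}{s_a}Y_a^0-\frac{\delta_{j(a)}}\beta=O(\omega_a).$$

Choose $\Theta_n$ with $\Theta_{n+1}-\Theta_n=\delta_n$, and set

$$X_n=R_n\psi_n+\frac1\beta\sum_ib_i(\Theta_{j(n,i)}-\Theta_n).$$

Then $X_{n+1}=X_n-bW_n$ exactly, and $X_n=R_n\psi_n+O(R_n/s_n)$.

Let $J_n$ be $R_n$ times the differential of $\varphi$ at $(s_n,x_n+e_n)$, applied componentwise. Define

$$\hat\eta_{n_0}=J_{n_0}(\Lambda\eta^*,\eta_{n_0}),\qquad\hat\eta_{n+1}=V_0\hat\eta_n-B_0W_n .$$

Then $\pi\hat\eta_n=0$, so the states $\mathbf1X_n+\hat\eta_n$ and the inputs $W_n$ form a record. Denote its evaluation points by $Y_a$. By Lemma 1.4(a),

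$$W_n=J_n(-\Lambda\mathbf1/\beta,w_n)+O(R_n/s_n),\qquad(J_{n+1}-J_n)(\Lambda\eta^*,\eta_{n+1})=O(R_n/s_n).$$

Hence the differences $\epsilon_n=\hat\eta_n-J_n(\Lambda\eta^*,\eta_n)$ satisfy $\epsilon_{n+1}=V_0\epsilon_n+O(R_n/s_n)$. The powers of $V_0$ decay geometrically and $R_{n-k}/s_{n-k}\le(1+k)R_n/s_n$. Thus $\epsilon_n=O(R_n/s_n)$, and

$$Y_a=R_n\psi_n+J_n(\Lambda\tau^i,d_n^i)+O(\omega_a)=Y_a^0+O(\omega_a). \tag{2.8}$$

*Coincident calls.* For each $v\in\mathcal V$ and each integer $k\in[n_0/2,2Mn_0]$, append one real coordinate. It carries the record of $v$, delayed by $k$ steps and multiplied by $\lambda R_k/s_k$. Let $\mathcal Q(a,a')$ be the value of $Q_{\kappa'}$ on the differences of inputs and evaluation points in this enlarged record.

Each response $y(v)$ is bounded, and only boundedly many new coordinates have a nonzero input at a given call. So the new coordinates contribute $\lambda^2O(\omega_a^2+\omega_{a'}^2)$ to $\mathcal Q(a,a')$.

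Let $a=(n,i)$ and $a'=(n',i')$ be alike, with $y_a=y_{a'}$. Then $\tau_a=\tau_{a'}$ and $w_a=w_{a'}$, whence

$$W_a-W_{a'}=(\rho_i-\rho_{i'})\omega_a\psi_a,\qquad Y_a-Y_{a'}=O(\omega_a).$$

If $a,a'$ lie in one class of $\mathcal P$, their inputs agree in all coordinates, and $\mathcal Q(a,a')=0$. Otherwise the old coordinates contribute $O(\omega_a^2)$. The new ones contribute at least $\lambda^2\omega_a^2(1-o(1))$, by Lemma 1.5 and $\kappa'<1$. We can therefore fix $\lambda=O(1)$ so that $\mathcal Q(a,a')\ge0$ for all these pairs.

*Distinct calls.* Now let $a,a'$ be alike, with $y_a\ne y_{a'}$. Write $\Delta$ for the difference of the values at $a$ and $a'$, and put

$$s=s_a,\qquad t=s_{a'},\qquad K=\langle\psi_a,\psi_{a'}\rangle,\qquad K'=\langle\psi_a',\psi_{a'}'\rangle .$$

By (1.3), $Q_\kappa(\Delta W^0,\Delta Y^0)=R_aR_{a'}(K'-K)/(2\kappa)$. By Young's inequality, the additional term $(\kappa-\kappa')\|\Delta W^0\|^2$ absorbs the products of $\Delta W^0$ with $\Delta W^1$ and with the errors in (2.8). Consequently,

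$$\mathcal Q(a,a')\ge R_aR_{a'}\frac{K'-K}{2\kappa}+\langle\Delta W^1,\Delta Y^0\rangle-O(\omega_a^2+\omega_{a'}^2). \tag{2.9}$$

We estimate the first term. By (2.5), $e:=e_{j(a)}-e_{j(a')}$ has norm $O(\|\Delta y\|/n_0)$. In particular, $\|\Delta\tilde y\|\ge\frac12\|\Delta y\|$. Since the original record is a $\kappa_0$-record,

$$\begin{aligned}\|\Delta\tilde y-2\kappa\Delta w\|^2&\le\|\Delta\tilde y\|^2-4\kappa(\kappa_0-\kappa)\|\Delta w\|^2+4\kappa\|\Delta w\|\|e\|\\&\le(1+O(n_0^{-2}))\|\Delta\tilde y\|^2 .\end{aligned}$$

Let $K''$ be the kernel evaluated at $(s+2\kappa h,\tilde y_a)$ and $(t+2\kappa h,\tilde y_{a'})$. The last inequality and the second part of Lemma 1.4(c) give $K'\ge K''-O(n_0^{-2})(1-K)$. Integrating the first part gives

$$\frac{K''}{1-K''}\ge\varrho\,\frac K{1-K},\qquad\varrho=\sqrt{(1+2\kappa h/s)(1+2\kappa h/t)},$$

so $K''-K\ge(1-1/\varrho)K(1-K)$. For large $n_0$ we obtain

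$$\frac{K'-K}{2\kappa}\ge\Big[\frac h4\Big(\frac1s+\frac1t\Big)K-O(n_0^{-2})\Big](1-K). \tag{2.10}$$

We turn to the second term of (2.9). The radial part of $W_a^1$ contributes

$$\rho_iR_a(R_a-R_{a'}K)/s. \tag{2.11}$$

Since $\|\psi_{j(a)}-\psi_a\|=O(s^{-1/2})$, formulas (2.6) and (2.7) bound the contribution of its other part, in absolute value, by

$$O(R_a)\Big[\frac{R_a}{s^2}+\frac{R_{a'}}s\big(K+s^{-1/2}\big)\big(1-K+s^{-1}\big)+\frac{\|\Delta Y^0\|}{s^{3/2}}\Big]. \tag{2.12}$$

The contribution of $W_{a'}^1$ is estimated by interchanging the two calls.

Suppose first that $K\ge\frac12$. Then $s$, $t$ and the denominator of $K$ are comparable within a factor $16$, and so are $R_a$ and $R_{a'}$. By (2.5) and Lemma 1.4(c),

$$\frac{(1+|\Delta\tau|)^2}s=O(1-K).$$

It follows that

$$|\Delta R|=O(R_a|\Delta\tau|/s)=O(R_a(1-K)),\qquad\|\Delta Y^0\|=O(R_a\sqrt{1-K}).$$

Thus (2.11), (2.12) and the error terms in (2.9) and (2.10) all contribute $O(R_a^2(1-K)/s)$. The main term is at least $hR_a^2(1-K)/(128s)$. Since $h\ge\Lambda/(2\beta)$, we get $\mathcal Q(a,a')\ge0$ once $\Lambda$ is large, independently of $M$.

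Suppose next that $K<\frac12$. Then (2.9)–(2.12) give

$$\mathcal Q(a,a')\ge\Big(\frac h8-O(1)\Big)R_aR_{a'}\Big(\frac1s+\frac1t\Big)K+\frac{\rho_iR_a^2}s+\frac{\rho_{i'}R_{a'}^2}t-o(1/n_0).$$

The first term is nonnegative once $\Lambda$ is large, again independently of $M$. Fix $\Lambda$ accordingly. Since $\rho_i>0$, $R_a\ge\frac12$ and $s\le2\Lambda Mn_0$, the whole expression is positive for large $n_0$.

*The common fixed point.* We have $Q_\kappa(W_a^0,Y_a^0)=0$, because $\psi_a$ and $\psi_a'$ are unit vectors. Arguing as for (2.9), the value of $Q_{\kappa'}$ at the call $a$ of the enlarged record is at least

$$\langle W_a^1,Y_a^0\rangle-O(\omega_a^2)=R_a^2\big(\rho_i/s_a+O(s_a^{-3/2})\big)>0 .$$

By Lemma 1.3, the enlarged record is an orbit of mappings $T_j$ that fix $0$ and have $\kappa'$-cocoercive $I-T_j$. Its initial state has norm $O(1)$, while $\|X_{Mn_0}\|=M^{\gamma/\Lambda}+o(1)$.

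Since $M$ is arbitrary, rescaling gives, for each $k$, such an orbit whose initial state has norm at most $2^{-k}$ and which later reaches norm $k$. The Hilbert direct sums of the corresponding mappings are averaged and fix $0$, and the scheme has an unbounded orbit for them. This contradicts weak convergence and proves (2.4).

**Step 3. Two necessary conditions.** *All the weights $b_i$ are nonnegative. For every $\kappa_0>\frac12$, we have $q_{\kappa_0}<0$ on each stationary $\kappa_0$-record with $(\eta_0,w_0)\ne0$.*

Let $Z=\{(n_i,i):i\in\mathcal I\}$ be a class of $\mathcal P$. Applying (2.4) to the zero record with $\rho=1_{\mathcal I}$ gives $\sum_{i\in\mathcal I}b_i\ge0$. This proves the first assertion for irreducible schemes.

For one-step schemes it suffices to show that at most one $b_i$ with $i\in\mathcal I$ is nonzero. First, no class contains two calls of the same step. Otherwise take such calls $(0,i),(0,j)$ with $i<j$ and $j$ minimal. A test input constant on classes can take arbitrary values at the calls $(0,k)$, $k<j$. Since $\mathcal P$ is reducing, rows $i$ and $j$ of $N$ coincide, which the initial merging excludes. So the $n_i$ are distinct.

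Suppose $|\mathcal I|\ge2$, let $i<j$ be its two smallest elements, and use the test input $1_Z$. Then

$$x_n=-\sum_{k\in\mathcal I,\ n_k<n}b_k,\qquad y_n^i=x_n,\qquad y_n^j=x_n\quad(n\ne n_i).$$

Since $\mathcal P$ is reducing, $x_{n+n_j}-x_{n+n_i}$ vanishes for all but at most one $n$. Up to sign, this sequence is the convolution of the indicator of a nonempty interval with the sequence having the entry $b_k$ at $n_k$, $k\in\mathcal I$. If two of these entries were nonzero, the convolution would have two nonzero extreme terms. This proves the first assertion.

Now suppose that $q_{\kappa_0}\ge0$ on a stationary $\kappa_0$-record, and let $\frac12<\kappa<\kappa_0$. By (2.4) with $\rho=0$,

$$0\ge q_\kappa=q_{\kappa_0}+2(\kappa_0-\kappa)\sum_ib_i\|w_0^i\|^2 .$$

So $b_i=0$ on $\mathcal J=\{i:w_0^i\ne0\}$. Hence $x_n$ is constant, and we may take $x_n=0$.

Append a real coordinate with the constant input $v=\varepsilon1_{\mathcal J}$ and the constant state $-(I-V_0)^{-1}B_0v$. This is a record because $bv=0$. The new coordinate affects only pairs of calls with exactly one index in $\mathcal J$, and it contributes $O(\varepsilon^2)$. If such calls are alike, the old value of $Q_\kappa$ is at least $(\kappa_0-\kappa)\min_{i\in\mathcal J}\|w_0^i\|^2$. For small $\varepsilon>0$ we therefore have a $\kappa$-record.

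The points $y_a$ are bounded. Hence Lemma 1.3 applies with $p=(0,-R)$ for large $R$, and the record is an orbit of averaged mappings with a common fixed point. Convergence gives $\eta_n\to0$, so $\eta_n=0$ by stationarity. The state is thus constantly $0$. Being the weak limit, $0$ is a common fixed point, and so $w_0=0$. This proves the second assertion.

**Step 4. Proof of (i).** Fix $\kappa>\frac12$. To a $\kappa$-record on $n\ge0$ associate the Gram array $\Gamma$ of all components of the vectors $(\eta_n,w_n)$, and put $E_n=\|\eta_n\|^2+\|w_n\|^2$.

These arrays form a convex cone that is closed in the product topology. Indeed, they are characterized by positive semidefiniteness, the relations $\pi\eta_0=0$ and (2.2), and the inequalities defining a $\kappa$-record. Each of these relations and inequalities is a linear condition on finitely many entries.

We have $\|w_{n+1}^i-w_n^i\|\le2\|y_{n+1}^i-y_n^i\|$. Since $N$ is strictly lower triangular, (2.2) and induction on $i$ give

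$$E_{n+1}=O(E_n). \tag{2.13}$$

Therefore the arrays with $E_0=1$ form a compact convex set $\mathcal K$, and $E_0=0$ implies $\Gamma=0$.

Let $\Gamma^+$ be the array shifted by one step, and put $q(\Gamma)=q_\kappa(\eta_0,w_0)$. By Step 3, the compact convex set

$$\{(\Gamma^+-\Gamma,\,q(\Gamma)):\Gamma\in\mathcal K\}$$

does not meet the closed ray $\{0\}\times[0,\infty)$. Strict separation gives a linear function $\Psi$ of finitely many entries, and numbers $\lambda\ge0$ and $c>0$, such that

$$\Psi(\Gamma^+)-\Psi(\Gamma)+\lambda q(\Gamma)\le-c\qquad(\Gamma\in\mathcal K).$$

As $q$ is bounded on $\mathcal K$, we may increase $\lambda$ slightly and then normalize it to $1$, changing $c$. By homogeneity, every $\kappa$-record satisfies

$$\Psi(\Gamma^+)-\Psi(\Gamma)+q(\Gamma)\le-cE_0. \tag{2.14}$$

For the mappings in the theorem, let $\Psi(\xi)$ be the value of $\Psi$ on the orbit starting at $\xi$. It is a quadratic form in finitely many vectors. Each of them is a Lipschitz function of $\xi$ and, by (2.13), has norm $O(\sqrt{E(\xi)})$. Thus

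$$|\Psi(\xi)|=O(E(\xi)),\qquad|\Psi(\xi+g)-\Psi(\xi)|=O\big(\sqrt{E(\xi)}\,\|g\|+\|g\|^2\big). \tag{2.15}$$

Since $b_i\ge0$, formulas (2.3) and (2.14) give

$$\Phi_p(G\xi)\le\Phi_p(\xi)-cE(\xi)\qquad(p\in F). \tag{2.16}$$

The orbit $\{G^n\xi\}$ is bounded and $E(\xi)=O(\|\xi-\mathbf1p\|^2)$. So $\Phi_p$ is bounded along the orbit, and (2.16) yields $E(G^n\xi)\to0$. By (2.15), $\lim\Phi_p(G^n\xi)\ge0$, whence $\Phi_p(\xi)\ge cE(\xi)$. Finally,

$$\|\xi-\mathbf1p\|^2=O\big(\|\pi\xi-p\|^2+E(\xi)\big)=O(\Phi_p(\xi)).$$

This proves (i).

**Step 5. Proof of (ii).** The set $F$ is closed and convex, and $P_Ff$ is a contraction. Hence $\bar x$ exists, and $\langle f(\bar x)-\bar x,p-\bar x\rangle\le0$ for all $p\in F$. For the sequence (2.1), put

$$x_n=\pi\xi_n,\qquad\Phi_n=\Phi_{\bar x}(\xi_n),\qquad E_n=E(\xi_n),\qquad\theta_n=\langle f(\bar x)-\bar x,x_n-\bar x\rangle .$$

We have $\xi_{n+1}=G\xi_n+\alpha_ng_n$ with $g_n=\mathbf1f(\xi_n^1)-G\xi_n$. Moreover,

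$$\|g_n\|=O(1+\sqrt{\Phi_n}),\qquad\pi g_n=f(x_n)-x_n+O(\sqrt{E_n}),\qquad\pi G\xi_n=x_n+O(\sqrt{E_n}),$$
$$\langle f(x_n)-x_n,x_n-\bar x\rangle\le-(1-\alpha)\Phi_n+\theta_n+O(E_n).$$

Using (2.13), (2.15), (2.16) and $E_n=O(\Phi_n)$, we obtain

$$\begin{aligned}\Phi_{n+1}\le{}&\Phi_n-cE_n-2(1-\alpha)\alpha_n\Phi_n+2\alpha_n\theta_n\\&+O\big(\alpha_n\sqrt{E_n}\,(1+\sqrt{\Phi_n})+\alpha_n^2(1+\Phi_n)\big).\end{aligned}$$

By Young's inequality and $\alpha_n\to0$, there is $c'>0$ such that, for large $n$,

$$\Phi_{n+1}\le[1-(1-\alpha)\alpha_n]\Phi_n+\alpha_n\Big(2\theta_n+c'\alpha_n-\frac{cE_n}{2\alpha_n}\Big). \tag{2.17}$$

Since $2\theta_n\le\frac12(1-\alpha)\Phi_n+O(1)$, induction shows that $\{\Phi_n\}$ is bounded. Hence so is $\{\xi_n\}$.

Suppose that the last bracket in (2.17) stays above a positive number along a subsequence. Along it, $E_n\to0$ and $\liminf\theta_n>0$. Passing to a further subsequence, let $x_n\rightharpoonup p$. Then $y_n^i\rightharpoonup p$ and $w_n^i\to0$ for every $i$. Since $\sigma$ is onto, Lemma 1.1 gives $p\in F$. Hence $\lim\theta_n\le0$ along this subsequence, a contradiction.

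Lemma 1.2 now gives $\Phi_n\to0$, and (i) gives $\xi_n\to\mathbf1\bar x$. □

We record three consequences. The first needs no structural hypothesis on the iteration.

**Corollary 2.1.** *Let $G$ be a fixed expression, containing each of $T_1,\dots,T_m$, that is formed from these mappings and $I$ by finitely many compositions and affine combinations with real coefficients. Suppose that $G^nx$ converges weakly to a common fixed point for every $H$, every $x\in H$ and all averaged $T_j:H\to H$ with $F\ne\emptyset$. Then, for all such mappings and for $f$ and $\{\alpha_n\}$ as in Theorem 2.1, the sequence*

$$x_{n+1}=\alpha_nf(x_n)+(1-\alpha_n)Gx_n$$

*converges strongly to $\bar x=P_Ff(\bar x)$.*

*Proof.* By induction on its length, every subexpression has the form $x-\sum_ib_iw^i$, where the $w^i$ are residuals already computed. So $G$ is a one-step scheme. □

**Corollary 2.2.** *Let $T:C\to C$ be a $k$-strict pseudocontraction and let $A:C\to H$ be $\mu_0$-cocoercive, with $F=F(T)\cap VI(C,A)\ne\emptyset$. For $k<\delta<1$ and $0<t<2\mu_0$, put*

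$$T_1=(\delta I+(1-\delta)T)P_C,\qquad T_2=P_C(I-tA)P_C .$$

*Take any convergent scheme for two mappings that is one-step or irreducible, and let $f$ and $\{\alpha_n\}$ be as in Theorem 2.1. Then the components of (2.1) converge strongly to the unique $\bar x\in F$ such that*

$$\langle f(\bar x)-\bar x,x-\bar x\rangle\le0,\qquad\forall x\in F .$$

*This applies to an $L$-Lipschitz relaxed $(\mu,\nu)$-cocoercive mapping with $\nu>\mu L^2$, on taking $\mu_0=(\nu-\mu L^2)/L^2$.*

*Proof.* Compositions of averaged mappings are averaged [3], so $T_1$ and $T_2$ are averaged. Both take values in $C$, so $F(T_1)=F(T)$ and $F(T_2)=VI(C,A)$. For the last assertion, note that

$$\langle Ax-Ay,x-y\rangle\ge(\nu-\mu L^2)\|x-y\|^2\ge\mu_0\|Ax-Ay\|^2.\qquad\square$$

**Corollary 2.3.** *Under the hypotheses of Theorem 2.1, every orbit $\xi_{n+1}=G\xi_n$ satisfies*

$$\sum_{n\ge1}\|w_n\|^2\le c\,\|\xi_1-\mathbf1p\|^2,\qquad\forall p\in F,$$

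*where $c$ depends only on the scheme and $\kappa$. In particular, $\min_{k\le n}\|w_k\|=O(n^{-1/2})$.*

*Proof.* Sum (2.16), and use $0\le\Phi_p(\xi)=O(\|\xi-\mathbf1p\|^2)$. □

**Remark 2.1.** The correction $\Psi$ is needed even for one-step schemes. Put $T_{[a]}=I-a(I-T)$ and $G=T_{[1/2]}T_{[6/5]}$. For nonexpansive $T$, $p\in F(T)$ and $a>0$,

$$\|T_{[a]}x-p\|^2\le\|x-p\|^2-a(1-a)\|x-Tx\|^2 .$$

The step $T_{[1/2]}$ does not increase $\|x-Tx\|$. So $G'=T_{[6/5]}T_{[1/2]}$ decreases $\|x-p\|^2$ by at least $\frac1{100}\|x-Tx\|^2$. By Opial's lemma [3] and Lemma 1.1, its orbits converge weakly to fixed points of $T$, with vanishing residuals. Since $G^{n+1}=T_{[1/2]}(G')^nT_{[6/5]}$, the scheme $G$ is convergent. However, for $Tx=0.99|x|$ on $\mathbb R$ we have $F(T)=\{0\}$ and $G(-1)>1$. Thus $G$ need not be quasi-nonexpansive.

**Remark 2.2.** For schemes with memory, irreducibility cannot be omitted from Theorem 2.1(ii). Let

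$$G(x,x',z)=\big(Tx+2(Tx'-z),\ x,\ Tx\big).$$

After one step $z=Tx'$, and from then on this is the Picard iteration. So the scheme is convergent. Take $H=\mathbb R$, $Tx=\max\{x,0\}$, $f\equiv1$ and $\alpha_n=1/(n+1)$. Then $\xi_n=(-1/n,\,0,\,1/n)$ satisfies (2.1) and tends to $0$, whereas $\bar x=1$.

**Remark 2.3.** No vanishing of the momentum is required. For example, for $0\le\theta<\frac13$ the inertial iteration

$$x_{n+1}=\tfrac12(I+T)\big(x_n+\theta(x_n-x_{n-1})\big)$$

is convergent by [1], and it is irreducible because it makes one call per step. Theorem 2.1 applies to it as a scheme with state $(x_n,x_{n-1})$.
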